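# The Critical Dimension for Bayesian Consistency of Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

For i.i.d. data, the Kullback–Leibler property gives posterior consistency in every model that is totally bounded for the Hellinger distance. We study this implication for ergodic Markov processes, with the squared Hellinger distance between transition densities averaged over the true stationary law. It has a critical dimension, equal to eight. If the model has upper box dimension less than eight, and consecutive observations have finite mutual information, the Kullback–Leibler property implies consistency. For compact, identifiable, Lipschitz families with at most seven parameters, we prove the Bernstein–von Mises theorem under differentiability in quadratic mean with nonsingular information, a second logarithmic moment, and the usual conditions on the prior density. For every $k\ge 8$ there is a $k$-parameter family that meets all the other conditions, and whose posterior under the uniform prior is almost surely inconsistent. We also give a stronger covering condition that restores consistency in any dimension.

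AMS *subject classification.* Primary 62G20, 62M05; secondary 62F15.

*Keywords and phrases.* Bernstein–von Mises theorem, Hellinger distance, Markov process, metric entropy, posterior consistency, transition density.

## 1 Introduction

Consider observations $X_0,X_1,\ldots$ from a Markov process on a measurable space $S$, with transition density $f_0(y|x)$ and stationary density $\pi_0$ relative to a $\sigma$-finite measure $\nu$. We assume that $X_0$ has density $\pi_0$ and that the resulting stationary sequence is ergodic. Almost sure statements then also hold for $\pi_0$-almost every fixed starting value. A prior $\Pi$ is placed on a class $\mathcal F$ of transition densities, with $f(y|x)$ jointly measurable in $(f,x,y)$. As in Ghosal and Tang (2006), the likelihood is conditional on $X_0$, so that

$$
\Pi(A|X_0,\ldots,X_n)=\frac{\int_A R_n(f)\,d\Pi(f)}{\int_{\mathcal F}R_n(f)\,d\Pi(f)},\qquad R_n(f)=\prod_{i=1}^n\frac{f(X_i|X_{i-1})}{f_0(X_i|X_{i-1})}. \tag{1.1}
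$$

For $1\le p<\infty$, put

$$
h_x^2(f,g)=\int\big(\sqrt{f(y|x)}-\sqrt{g(y|x)}\big)^2d\nu(y),\qquad d_p(f,g)=\Big(\int h_x^p(f,g)\,\pi_0(x)\,d\nu(x)\Big)^{1/p},
$$

and let $d_\infty=\sup_x h_x$. Thus $d_2$ is the integrated Hellinger distance and $d_\infty$ is the sup-Hellinger distance. Because $h_x\le\sqrt2$, the distances $d_p$ with $p<\infty$ are uniformly equivalent. We call the posterior *consistent* if $\Pi(d_2(f,f_0)>\epsilon\,|X_0,\ldots,X_n)\to0$ a.s. for every $\epsilon>0$. The *Kullback–Leibler property* is the requirement that

$$
\Pi\Big(f:\iint \pi_0(x)f_0(y|x)\log\frac{f_0(y|x)}{f(y|x)}\,d\nu(y)\,d\nu(x)<\epsilon\Big)>0\quad\text{for all }\epsilon>0 .
$$

For i.i.d. observations, this property and a mild restriction on the Hellinger size of the model give consistency; see Schwartz (1965), Barron et al. (1999), Ghosal et al. (1999) and Walker (2004). In particular, compactness is always enough.

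The known extensions to Markov processes ask for much more. Ghosal and Tang (2006) assume separation from $f_0$ at every state, or compactness for $d_\infty$, and in their Example 3.2 they raise the question of relaxing the latter; see also Tang and Ghosal (2007). Ghosal and van der Vaart (2007, Section 4) and Xing (2008, Section 3.2) use entropy for an integrated Hellinger distance. Following Birgé (1983), however, they need bounds of the type $r(y)\lesssim f(y|x)\lesssim r(y)$, or a multistep version, uniformly over the model. Van der Meulen and van Zanten (2013) and Gugushvili and Spreij (2014) identify the lack of tests without such bounds as the obstacle to stronger results. Antoniano-Villalobos and Walker (2015) propose other neighborhoods, and Sart (2014) avoids the bounds for non-Bayesian estimators by using a random loss.

We show that the i.i.d. theorem is false for Markov processes, even in regular parametric models, and we find the dimension at which it breaks down.

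* If the upper box dimension of $\mathcal F$ for $d_p$ is less than $4p$, and $X_0,X_1$ have finite mutual information, then the Kullback–Leibler property implies consistency (Theorem 2.1). No rate of mixing and no bound on the densities is needed.
* Le Cam's form of the Bernstein–von Mises theorem holds for compact, identifiable, $d_2$-Lipschitz families with at most seven parameters, under a second logarithmic moment condition on the true process (Theorem 2.2).
* For every integer $k\ge4p$ there is a $k$-parameter family, continuously differentiable and bi-Lipschitz for $d_p$, in which the uniform prior has the Kullback–Leibler property and is a.s. inconsistent (Theorem 2.3).

Hence compactness for $d_\infty$ cannot be relaxed to compactness for any $d_p$ with $p<\infty$, and for $d_2$ the critical dimension is eight. Theorem 2.4 gives a modified covering condition under which consistency holds in any dimension.

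The constant has the following origin. An alternative $f$ can lead the process through a sequence of small sets, of stationary probabilities $e^{-t_0},e^{-t_1},\ldots$, while being wrong everywhere else. If the prior places these sets at random, the mixture of such alternatives imitates the true process. The location of set $j+1$ is part of the definition of $f$ on set $j$, so it is visible at $d_p$-distance $e^{-t_j/p}$. A model of dimension $pD$ has room for the construction only if $t_0+\cdots+t_{j+1}\le Dt_j+O(1)$ for all $j$. These inequalities have an unbounded increasing solution exactly when $D\ge4$.

## 2 Main Results

Let $\mathcal A_n=\sigma(X_0,\ldots,X_n)$. Write $P_f$ for the law of the process with transition density $f$ and initial density $\pi_0$, and $P_0$, $\mathrm E_0$ when $f=f_0$. We also write $\pi_0$ for the stationary distribution. The total variation distance $v_x(f,g)=\frac12\int|f(y|x)-g(y|x)|\,d\nu(y)$ satisfies $h_x^2/2\le v_x\le h_x$. Let $N(\epsilon,\mathcal F,d_p)$ be the smallest size of an $\epsilon$-net contained in $\mathcal F$, and put

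$$
\dim_p\mathcal F=\limsup_{\epsilon\to0}\frac{\log N(\epsilon,\mathcal F,d_p)}{\log(1/\epsilon)},\qquad Y_i=\log^+\frac{f_0(X_i|X_{i-1})}{\pi_0(X_i)} .
$$

The mutual information of $X_0$ and $X_1$ is finite if and only if $\mathrm E_0Y_1<\infty$.

We use Schwartz's argument in the following form. Under the Kullback–Leibler property, the ergodic theorem and Fatou's lemma give $e^{\beta n}\int R_n\,d\Pi\to\infty$ a.s. for every $\beta>0$; see (2.5) of Ghosal and Tang (2006). Also

$$
\mathrm E_0[R_n(f)1_B]\le P_f(B),\qquad B\in\mathcal A_n. \tag{2.1}
$$

By Markov's inequality and the Borel–Cantelli lemma, $\Pi(A|X_0,\ldots,X_n)\to0$ a.s. whenever there are $G_n\in\mathcal A_n$ and $c>0$ with

$$
P_0(G_n\text{ for all large }n)=1,\qquad \int_AP_f(G_n)\,d\Pi(f)=O(e^{-cn}). \tag{2.2}
$$

**Theorem 2.1.** *Let $1\le p<\infty$. Assume that $\mathrm E_0Y_1<\infty$ and $\dim_p\mathcal F<4p$. Then the posterior is consistent for every prior on $\mathcal F$ with the Kullback–Leibler property.*

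**Remark 2.1.** The members of $\mathcal F$ need not be ergodic or continuous in either argument. We do not know whether the condition $\mathrm E_0Y_1<\infty$ can be dropped.

The proof uses three lemmas. The first is a version of the recurrence behind the optimal ratio 4 in online bidding (Chrobak et al., 2008), which goes back to the linear search problem (Beck and Newman, 1970).

**Lemma 2.1.** *For $0<D<4$ there is a constant $K_D$ with the following property. If $b>0$, $u_0=0$, $u_1,\ldots,u_m>0$ and*

$$
u_1+\cdots+u_{j+1}\le Du_j+b\qquad(0\le j<m),
$$

*then $u_1+\cdots+u_m\le K_Db$.*

*Proof.* Put $z_j=u_1+\cdots+u_j-b$, so that $z_{j+1}\le Du_j\le4(z_j+b)$. We may assume that $z_m\ge b$. Let $i$ be the first index with $z_i\ge b$. Then $z_i\le8b$, and the ratios $q_j=z_j/z_{j-1}$, $i<j\le m$, lie in $(1,8]$. From $z_{j+1}\le D(z_j-z_{j-1})$ we get

$$
q_{j+1}\le D(1-1/q_j)\le(D/4)\,q_j\qquad(i<j<m).
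$$

Hence $m-i\le1+\log8/\log(4/D)$, while $z_m\le8^{m-i+1}b$. □

The second lemma is the main step. It provides one event, typical under $P_0$, on which every member of the model can be replaced by a member of a small finite set. If $\dim_p\mathcal F<4p$, there are $0<D<4$, $C_0<\infty$ and $e^{-t/p}$-nets $\mathcal G_t\subset\mathcal F$ for $d_p$ such that

$$
|\mathcal G_t|\le C_0e^{Dt},\qquad t=0,1,2,\ldots. \tag{2.3}
$$

**Lemma 2.2.** *Assume (2.3). There are constants $K,C$, depending only on $p,D,C_0$, for which the following holds. Let $a\ge\max(1,\log n)$ and $T=\lceil Ka\rceil$. There is an event $\mathcal E\in\mathcal A_n$ with*

$$
P_0\big(\mathcal E^c\cap\{\max_{i\le n}Y_i\le a\}\big)\le Ce^{-a}, \tag{2.4}
$$

*such that for every $f\in\mathcal F$ some $g\in\mathcal G_T$ satisfies $d_p(f,g)\le e^{-T/p}$ and*

$$
P_f(\mathcal E\cap B)\le P_g(B)+Ce^{-a}\qquad\text{for all }B\in\mathcal A_n. \tag{2.5}
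$$

*Proof.* Let $b=\lceil(2p+9)a\rceil$ and $K=(1+4K_D)(2p+10)$, so that $T\ge(1+4K_D)b$. Let $\mathcal E$ be the event on which

$$
0<f_0(X_i|X_{i-1})\le e^a\pi_0(X_i)\qquad(1\le i\le n) \tag{2.6}
$$

and, for all $0\le t\le T$, all $g\in\mathcal G_t$ and all nonempty $I\subset\{1,\ldots,n\}$,

$$
\sum_{i\in I}\log\frac{g(X_i|X_{i-1})}{f_0(X_i|X_{i-1})}\le Dt+3a|I|. \tag{2.7}
$$

By successive conditioning, the exponential of the left side has $P_0$-mean at most one. The probability that some inequality in (2.7) fails is therefore at most $(T+1)C_0\sum_{m\ge1}n^me^{-3am}\le Ce^{-a}$. This proves (2.4).

Fix $f\in\mathcal F$ and choose $g_t\in\mathcal G_t$ with $d_p(f,g_t)\le e^{-t/p}$. Define the *depth* of a state $x$ by

$$
\ell(x)=1+\max\{0\le t\le T:\ h_x(f,g_t)>e^{-2a}\},
$$

with $\ell(x)=0$ if the set is empty. Then $h_x(f,g_t)\le e^{-2a}$ whenever $\ell(x)\le t\le T$. By Markov's inequality,

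$$
\pi_0(\ell=t)\le e^{2pa+1-t}\qquad(0\le t\le T+1). \tag{2.8}
$$

Let $F$ be the event on which the following three statements hold.

(a) $\ell(X_0)\le(2p+1)a$.

(b) $f(X_i|X_{i-1})\ge e^{\ell(X_i)-(2p+3)a}\,\pi_0(X_i)$ for $1\le i\le n$.

(c) $g_t(X_i|X_{i-1})\ge f(X_i|X_{i-1})/4$ whenever $1\le i\le n$ and $\ell(X_{i-1})\le t\le T$.

We bound their probabilities of failure under $P_f$. By (2.8), (a) fails with probability at most $5e^{-a}$. For a given $i$, (b) fails with conditional probability at most

$$
\int e^{\ell(y)-(2p+3)a}\pi_0(y)\,d\nu(y)\le(T+2)e^{1-3a}.
$$

On $\{g_t<f/4\}$ we have $f\le4(\sqrt f-\sqrt{g_t})^2$, so for given $i$ and $t$, (c) fails with probability at most $4e^{-4a}$. Since $n\le e^a$, it follows that $P_f(F^c)\le Ce^{-a}$.

We claim that $\ell(X_i)\le T$ for all $i\le n$ on $\mathcal E\cap F$. On this event, if $\ell(X_{i-1})\le t\le T$, then (b), (c) and (2.6) give

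$$
\log\frac{g_t(X_i|X_{i-1})}{f_0(X_i|X_{i-1})}\ge\ell(X_i)-(2p+6)a .
$$

Inserting this in (2.7), we obtain, for every integer $0\le t\le T$,

$$
\sum_{i\in I}(\ell(X_i)-b)\le Dt\qquad\text{whenever }I\subset\{1\le i\le n:\ \ell(X_{i-1})\le t\}. \tag{2.9}
$$

Let $i_1<\cdots<i_m\le n$ be the times at which the depth exceeds both $b$ and all earlier depths. If there are none, the claim holds. Otherwise $i_1\ge1$ by (a). Put $t_0=b$, $t_j=\ell(X_{i_j})$ and $u_j=t_j-b$. For $0\le j<m$ we have $t_j<t_m\le T+1$, and all depths before time $i_{j+1}$ are at most $t_j$. Thus (2.9) applies with $t=t_j$ and $I=\{i_1,\ldots,i_{j+1}\}$, and gives

$$
u_1+\cdots+u_{j+1}\le Dt_j\le Du_j+4b .
$$

By Lemma 2.1, $t_m\le(1+4K_D)b\le T$. The claim follows.

Take $g=g_T$. Let $\tilde f(\cdot|x)$ equal $f(\cdot|x)$ if $\ell(x)\le T$, and $g(\cdot|x)$ otherwise. By the claim, $P_f(\mathcal E\cap F\cap B)\le P_{\tilde f}(B)$. As $v_x(\tilde f,g)\le e^{-2a}$ for every $x$, changing one transition at a time gives $P_{\tilde f}(B)\le P_g(B)+ne^{-2a}$. This proves (2.5). □

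The third lemma gives tests against single alternatives. Its bounds are uniform in the alternative, although no rate of mixing is assumed.

**Lemma 2.3.** *Let $\epsilon>0$ and $\kappa=\epsilon^2/32$. There are $c>0$, $n_0$, and events $H_n\in\mathcal A_n$ occurring for all large $n$ a.s. under $P_0$, with the following property. For every transition density $g$ with $d_2(g,f_0)\ge\epsilon$ there are events $B_n(g)\in\mathcal A_n$ such that, for $n\ge n_0$ and every transition density $f$,*

$$
P_0(H_n\setminus B_n(g))\le e^{-cn},\qquad P_f\Big(B_n(g)\cap\Big\{\sum_{i=0}^{n-1}v_{X_i}(f,g)\le\kappa n\Big\}\Big)\le e^{-cn}. \tag{2.10}
$$

*In particular, $P_g(B_n(g))\le e^{-cn}$.*

*Proof.* Let $P$ be the true transition kernel. For $\pi_0$-almost every $x$ we have $P(x,\cdot)\ll\pi_0$. The mean ergodic theorem for the adjoint of $P$ on $L_1(\pi_0)$ shows that, for such $x$, $m^{-1}\sum_{j=1}^mP^j(x,\cdot)\to\pi_0$ in total variation. Choose $m$ so that the set $\Gamma$ of states for which this distance is at most $8\kappa$ has $\pi_0(\Gamma)>1/2$. Let $H_n$ be the event that $X_i\in\Gamma$ for at least $n/2$ indices $0\le i<n-m$. It occurs for all large $n$ by the ergodic theorem.

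Put $z(x)=v_x(g,f_0)$, so that $\int z\pi_0\,d\nu\ge16\kappa$. The variables $V_i=m^{-1}\sum_{j=1}^mz(X_{i+j})$ lie in $[0,1]$ and satisfy

$$
\mathrm E_0(V_i|\mathcal A_i)\ge8\kappa1_\Gamma(X_i),\qquad\sum_{i<n-m}V_i\le\sum_{i<n}z(X_i).
$$

On $H_n\cap\{\sum_{i<n}z(X_i)\le3\kappa n\}$, the sum $\sum_{i<n-m}(V_i-\mathrm E_0(V_i|\mathcal A_i))$ is therefore at most $-\kappa n$. Split it into $m$ martingales according to the residue of $i$ modulo $m$. By the Azuma–Hoeffding inequality, this event has probability at most $me^{-2\kappa^2n/m}$.

Let $U_x=\{y:g(y|x)>f_0(y|x)\}$ and $Z_n=\sum_{i<n}[1\{X_{i+1}\in U_{X_i}\}-P(X_i,U_{X_i})]$. Define

$$
B_n(g)=\Big\{\sum_{i<n}z(X_i)>3\kappa n,\ Z_n\le\kappa n\Big\}.
$$

Under $P_0$, $Z_n$ is a martingale and $P_0(Z_n>\kappa n)\le e^{-2\kappa^2n}$. This gives the first bound in (2.10).

Under $P_f$, the $i$th term of $Z_n$ has conditional mean at least $z(X_i)-v_{X_i}(f,g)$. On the second event in (2.10), these means add up to at least $2\kappa n$, while $Z_n\le\kappa n$. That event thus has probability at most $e^{-2\kappa^2n}$. □

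*Proof of Theorem 2.1.* Let $A=\{f:d_2(f,f_0)>2\epsilon\}$, and take $c$, $H_n$ and $B_n(g)$ from Lemma 2.3. Apply Lemma 2.2 with $a=\beta n$, where $\beta=c/(8K)$, and call the resulting event $\mathcal E_n$. Then $|\mathcal G_T|=O(e^{cn/2})$. Put

$$
G_n=\mathcal E_n\cap H_n\cap\bigcap\{B_n(g):g\in\mathcal G_T,\ d_2(g,f_0)\ge\epsilon\}.
$$

The $Y_i$ are identically distributed and integrable, so $\max_{i\le n}Y_i=o(n)$ a.s. By (2.4), (2.10) and the Borel–Cantelli lemma, $G_n$ occurs for all large $n$ a.s.

For large $n$, the net point $g$ attached to any $f\in A$ has $d_2(g,f_0)\ge\epsilon$. Then (2.5) gives

$$
P_f(G_n)\le P_g(B_n(g))+Ce^{-\beta n}\le e^{-cn}+Ce^{-\beta n}.
$$

Hence (2.2) holds. □

We turn to parametric models. Let $\mathcal F=\{f_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^k$ is compact and the true value $0$ is an interior point. Consider the following conditions.

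(R1) The map $\theta\mapsto f_\theta$ is Lipschitz for $d_2$, and $d_2(f_\theta,f_0)>0$ for $\theta\ne0$.

(R2) There is a score function $s(x,y)$, with $J=\mathrm E_0[ss^{\mathsf T}(X_0,X_1)]$ finite and nonsingular, such that, as $\theta\to0$,

$$
\iint\Big(\sqrt{f_\theta}-\sqrt{f_0}-\tfrac12\theta^{\mathsf T}s\sqrt{f_0}\Big)^2\pi_0(x)\,d\nu(y)\,d\nu(x)=o(|\theta|^2).
$$

(R3) The prior has a bounded Lebesgue density $w$, continuous and positive at $0$.

(R4) $\mathrm E_0Y_1^2<\infty$.

**Theorem 2.2.** *Assume (R1)–(R4) and $k\le7$. Let $\Delta_n=n^{-1/2}\sum_{i=1}^ns(X_{i-1},X_i)$. Then the total variation distance between the posterior distribution of $\sqrt n\,\theta$ and $N(J^{-1}\Delta_n,J^{-1})$ tends to zero in $P_0$-probability.*

**Remark 2.2.** For i.i.d. observations, (R1)–(R3) give this conclusion in every dimension, by Le Cam's theorem (van der Vaart, 1998, Section 10.2). The classical Markov version of Borwanker et al. (1971) imposes pointwise smoothness and domination conditions on the log-likelihood.

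*Proof of Theorem 2.2.* Write $P_\theta=P_{f_\theta}$. By (R1), (R2) and compactness, there are positive constants with

$$
c_1|\theta|\le d_2(f_\theta,f_0)\le C_1|\theta|\qquad(\theta\in\Theta). \tag{2.11}
$$

By the Cauchy–Schwarz inequality, (R2) also implies

$$
\iint|f_\theta-f_0-\theta^{\mathsf T}sf_0|\,\pi_0(x)\,d\nu(y)\,d\nu(x)=o(|\theta|). \tag{2.12}
$$

In particular, $\int s(x,y)f_0(y|x)\,d\nu(y)=0$ for $\pi_0$-almost every $x$.

*Step 1: tests near the truth.* For $L>0$, let $\psi(x,y)$ be $s1\{|s|\le L\}$ minus its mean under $f_0(\cdot|x)$. Put

$$
\xi_i=1\Big\{f_0(X_i|X_{i-1})\le L\pi_0(X_i),\ \int|s(X_i,y)|^2f_0(y|X_i)\,d\nu(y)\le L^2\Big\},
$$

$$
j(x)=\int\psi s^{\mathsf T}f_0(y|x)\,d\nu(y),\qquad e_\theta(x)=\int\psi f_\theta(y|x)\,d\nu(y)-j(x)\theta .
$$

The matrix $J_L=\mathrm E_0[\xi_1j(X_1)]$ tends to $J$ as $L\to\infty$. Fix $L$ and $\lambda>0$ with $|J_L\theta|\ge4\lambda|\theta|$ for all $\theta$.

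The variables $\xi_i|e_\theta(X_i)|$ are bounded by a constant $M$, uniformly over $\Theta$. Their $P_0$-conditional means given $\mathcal A_{i-1}$ are at most $L\int|e_\theta|\pi_0\,d\nu$. By (2.12), there is $\delta>0$ such that this is at most $\lambda|\theta|/2$ for $|\theta|\le\delta$. Chernoff's method, with $e^x\le1+(e-1)x$ on $[0,1]$, gives

$$
P_0\Big(\sum_{i=1}^{n-1}\xi_i|e_\theta(X_i)|>\lambda n|\theta|\Big)\le e^{-\lambda n|\theta|/(8M)}\qquad(|\theta|\le\delta). \tag{2.13}
$$

The sum $U_n=\sum_{i=1}^{n-1}\xi_i\psi(X_i,X_{i+1})$ is a $P_0$-martingale with bounded increments. Given $\eta>0$, choose $M_1\ge\lambda$ with $P_0(|U_n|>M_1\sqrt n)\le\eta$ for all $n$. Let $B_n'(\theta)$ be the event

$$
|U_n|\le M_1\sqrt n,\qquad\Big\|\frac1n\sum_{i=1}^{n-1}\xi_ij(X_i)-J_L\Big\|\le\lambda,\qquad\sum_{i=1}^{n-1}\xi_i|e_\theta(X_i)|\le\lambda n|\theta| .
$$

On this event the $P_\theta$-compensator of $U_n$, which is $\sum\xi_i(j(X_i)\theta+e_\theta(X_i))$, has norm at least $2\lambda n|\theta|$. The Azuma–Hoeffding inequality, applied to each coordinate, gives

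$$
P_\theta(B_n'(\theta))\le2ke^{-c_2n|\theta|^2}\qquad\text{if }|\theta|\ge M_1/(\lambda\sqrt n). \tag{2.14}
$$

*Step 2: one test for the whole model.* By (R1), $\dim_2\mathcal F\le7$. Apply Lemma 2.2 with $p=2$ and $a=\beta\sqrt n$, where $0<4K\beta<\lambda/(8M)$. Write $\mathcal G_T=\{f_{\theta'}:\theta'\in\Theta_n\}$, with $|\Theta_n|=O(e^{4K\beta\sqrt n})$. Apply Lemma 2.3 with $\epsilon=c_1\delta$. Let $G_n$ be the intersection of $\mathcal E\cap H_n$ with the following events, for $\theta'\in\Theta_n$:

$$
B_n(f_{\theta'})\ \text{ if }|\theta'|>\delta,\qquad B_n'(\theta')\ \text{ if }M_1/(\lambda\sqrt n)\le|\theta'|\le\delta .
$$

By (R4), $nP_0(Y_1>\beta\sqrt n)\to0$. Hence (2.4), (2.10), (2.13) and the ergodic theorem give $\limsup_nP_0(G_n^c)\le\eta$.

Let $|\theta|\ge M_2/\sqrt n$, with $M_2$ and $n$ large. By (2.11), the net point attached to $f_\theta$ has $|\theta'|\ge c_1|\theta|/(2C_1)$. Then (2.5), (2.10) and (2.14) yield

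$$
P_\theta(G_n)\le2ke^{-c_3n|\theta|^2}+e^{-cn}+Ce^{-\beta\sqrt n}.
$$

Put $Z_n(u)=R_n(f_{u/\sqrt n})$, and $Z_n(u)=0$ if $u/\sqrt n\notin\Theta$. Since $\Theta$ is bounded, (2.1) gives

$$
\lim_{M_2\to\infty}\limsup_{n\to\infty}\mathrm E_0\Big[1_{G_n}\int_{|u|>M_2}Z_n(u)\,du\Big]=0. \tag{2.15}
$$

*Step 3: the local part.* This step is standard; compare Roussas (1972) and van der Vaart (1998, Theorem 7.2). Fix $u$, and let $W_i=2\{(f_{u/\sqrt n}/f_0)^{1/2}(X_i|X_{i-1})-1\}$. Then $\sqrt nW_1\to u^{\mathsf T}s(X_0,X_1)$ in $L_2(P_0)$, and $\mathrm E_0(W_i|\mathcal A_{i-1})=-h^2_{X_{i-1}}(f_{u/\sqrt n},f_0)$. By (R2), the orthogonality of martingale differences and the ergodic theorem,

$$
\sum W_i=u^{\mathsf T}\Delta_n-\tfrac14u^{\mathsf T}Ju+o_P(1),\qquad\sum W_i^2=u^{\mathsf T}Ju+o_P(1),\qquad\max|W_i|=o_P(1).
$$

The martingale central limit theorem gives $\Delta_n\Rightarrow N(0,J)$. Expanding $\log Z_n(u)=2\sum\log(1+W_i/2)$, we find that $Z_n(u)-Z_n^*(u)\to0$ in probability, where $Z_n^*(u)=\exp(u^{\mathsf T}\Delta_n-u^{\mathsf T}Ju/2)$.

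The variables $Z_n(u)$ are uniformly integrable, because their means are at most one and their limit law has mean one. So the convergence holds in mean on any event where $|\Delta_n|$ is bounded by a constant. By dominated convergence, $\int_{|u|\le M_2}|Z_n-Z_n^*|\,du\to0$ in probability for every $M_2$.

Combining this with (2.15), (R3) and the tightness of $\Delta_n$, and recalling that $\eta$ is arbitrary, we obtain

$$
\int|w(u/\sqrt n)Z_n(u)-w(0)Z_n^*(u)|\,du\to0\quad\text{in probability}.
$$

As $\int Z_n^*\,du$ is bounded away from zero, the theorem follows on normalizing. □

The next theorem shows that the restrictions on the dimension in Theorems 2.1 and 2.2 cannot be removed. Let $S$ be the circle $\mathbb R/\mathbb Z$ with Lebesgue measure, and let $\Theta=[-1,1]^k$. We start from the exponential family

$$
b_\theta(y)=\exp\{\theta^{\mathsf T}\tau(y)-c(\theta)\},\qquad\tau_l(y)=\sqrt2\cos(2\pi ly),\quad l=1,\ldots,k,
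$$

regarded as transition densities that do not depend on $x$. Let $\mathbb B_p=L_p(dx;L_2(dy))$. When $\pi_0\equiv1$, the norm of $\sqrt f-\sqrt g$ in $\mathbb B_p$ is $d_p(f,g)$.

**Theorem 2.3.** *Let $1\le p<\infty$, let $k\ge4p$ be an integer, let $Q\subset\Theta$ be a closed cube not containing $0$, and let $\eta>0$. There is a family of transition densities $\{f_\theta:\theta\in\Theta\}$ on $S$ with the following properties.*

(i) *$f_\theta(y|x)=b_\theta(y)$ for $\theta\notin Q$. In particular, $f_0\equiv1$.*

(ii) *The map $\theta\mapsto\sqrt{f_\theta}\in\mathbb B_p$ is continuously differentiable, and lies within $\eta$ of $\theta\mapsto\sqrt{b_\theta}$ in the $C^1$ norm.*

(iii) *For $\theta$ outside a compact Lebesgue null set, $f_\theta(y|x)$ is positive and infinitely differentiable in $(\theta,x,y)$, so that the process is uniformly ergodic.*

(iv) *The uniform prior on $\Theta$ has the Kullback–Leibler property at $f_0$, but $\Pi(Q|X_0,\ldots,X_n)\to1$ a.s. under $P_0$.*

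**Remark 2.3.** For small $\eta$, (ii) gives $d_p(f_\theta,f_{\theta'})\asymp|\theta-\theta'|$. The model is then compact and identifiable, with $\dim_p\mathcal F=k$. For $p=2$ and $k\ge8$ it satisfies (R1)–(R4). By (2.2), it admits no uniformly exponentially consistent tests of $f_0$ against $Q$.

Consistency fails even in the $\pi_0$-integrated weak topology of Ghosal and Tang (2006, Example 3.1). Indeed, $\iint\tau(y)f_\theta(y|x)\,dy\,dx=\nabla c(\theta)+O(\eta)$ stays away from zero on $Q$ when $\eta$ is small, and the integral vanishes at $\theta=0$.

**Remark 2.4.** Take $p=2$ and $\eta$ small. If the same family is used for independent pairs $(X,X')$, with $X$ uniform and $X'$ having density $f_\theta(\cdot|X)$, then Le Cam's theorem applies. The failure is caused by each response serving as the next covariate. The idea of a mixture of alternatives that imitates uniform sampling is due to Barron; see Barron et al. (1999). In that i.i.d. example the model is necessarily not totally bounded.

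*Proof of Theorem 2.3.* *Construction.* For $j\ge0$ and a large integer $\Lambda$, put

$$
\alpha_j=2^{j+2}-j,\qquad m_j=2^{\Lambda\alpha_j},\qquad\delta_j=m_j^{-k},\qquad w_j=2^{j^2},\qquad\rho_j=\Big(\frac{j+1}{j+2}\Big)^{1/(2k)}.
$$

Note that $1-\rho_j\ge1/(2k(j+2))$. For $j\ge1$ we have $4\alpha_{j-1}-\sum_{i=0}^j\alpha_i=(j^2-7j+16)/2\ge j^2/10$. Since $k\ge4p$, this gives

$$
m_0\cdots m_j\,\delta_{j-1}^{1/p}\le m_0\cdots m_j\,m_{j-1}^{-4}\le2^{-\Lambda j^2/10}. \tag{2.16}
$$

Let $\mathcal I_j$ be a partition of $S$ into $m_j^k$ arcs of length $\delta_j$. For $I\in\mathcal I_j$, choose a smooth $\chi_I:S\to[0,1]$ that equals one on $I$ and vanishes at distance at least $\delta_j$ from $I$. Choose also a smooth $e_I\ge0$ with $\int e_I^2=1$ and $e_I^2\ge(1-2^{-j-1})/\delta_j$ on $I$.

A *word of level $j$* is a sequence $\sigma=(I_0,\ldots,I_j)$ with $I_i\in\mathcal I_i$. We attach cubes to words recursively, giving $Q$ to the empty word. Divide the cube of $(I_0,\ldots,I_{j-1})$ into $m_j^k$ congruent cubical cells, indexed by $I_j\in\mathcal I_j$. Let $Q_\sigma$ be the closed cube obtained by shrinking the cell about its center by the factor $\rho_j$. Its volume is

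$$
|Q_\sigma|=|Q|\,\delta_0\cdots\delta_j\,(j+2)^{-1/2}. \tag{2.17}
$$

Choose a smooth $\phi_\sigma:\mathbb R^k\to[0,1]$ that equals one on $Q_\sigma$, is supported in the cell shrunk by the factor $(1+\rho_j)/2$, and satisfies $|\nabla\phi_\sigma|\le C(j+2)^2m_0\cdots m_j$. Here and below, $C$ does not depend on $j$ or $\Lambda$. Words of the same level have disjoint supports. Define

$$
u_\theta(x,y)=\sqrt{b_\theta(y)}+\sum_{j\ge1}w_j\sum_{\sigma=(I_0,\ldots,I_j)}\phi_\sigma(\theta)\chi_{I_{j-1}}(x)e_{I_j}(y),\qquad f_\theta(y|x)=\frac{u_\theta(x,y)^2}{\|u_\theta(x,\cdot)\|_2^2}. \tag{2.18}
$$

For each $\theta$, the term of level $j$ vanishes outside a set of $x$ of measure at most $3\delta_{j-1}$. So for almost every $x$ only finitely many terms are nonzero. At the remaining $x$, set $f_\theta(\cdot|x)=b_\theta$.

*Proof of (i) and (iii).* Property (i) is immediate. The unions $K_j$ of the cubes of level $j$ are compact and decreasing, and $|K_j|=|Q|(j+2)^{-1/2}\to0$. Outside $K_j$, only levels up to $j$ contribute to (2.18). This proves (iii), with exceptional set $\bigcap_jK_j$.

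*Proof of (ii).* Let $u^{(j)}$ be the sum in (2.18) truncated at level $j$, and let $r^{(j)}=u^{(j)}/\|u^{(j)}(x,\cdot)\|_2$. These functions are smooth, and $r^{(0)}=\sqrt{b_\theta}$. All terms are nonnegative, so $\|u^{(j)}(x,\cdot)\|_2\ge1$, and normalizing does not increase the norm of a derivative. Thus, for $j\ge1$ and all $\theta$ and $x$,

$$
\|\nabla_\theta r^{(j)}(x,\cdot)\|_2+\|\nabla_\theta r^{(j-1)}(x,\cdot)\|_2\le Cj^3w_j\,m_0\cdots m_j .
$$

For each $\theta$, the difference $r^{(j)}-r^{(j-1)}$ and its gradient vanish outside a set of $x$ of measure at most $3\delta_{j-1}$. By (2.16),

$$
\|r^{(j)}-r^{(j-1)}\|_{C^1(\Theta;\mathbb B_p)}\le Cj^3w_j\,m_0\cdots m_j\,\delta_{j-1}^{1/p}\le Cj^32^{j^2-\Lambda j^2/10}.
$$

For large $\Lambda$ the sum over $j\ge1$ is less than $\eta$. This proves (ii).

*Proof of (iv).* For $\theta$ near $0$, the Kullback–Leibler divergence of $f_\theta$ from $f_0$ is $c(\theta)$. So the Kullback–Leibler property holds.

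Under $P_0$ the $X_i$ are independent and uniform. From now on, let $I_i\in\mathcal I_i$ be the arc containing $X_i$. Let $Q_n^*$ be the cube of the word $(I_0,\ldots,I_n)$, with the supports of all $\phi_\sigma$ of level $n+1$ removed. At least a fraction $(1-\rho_{n+1})/2$ of the cube remains. By (2.17), there is $c'>0$ with

$$
|Q_n^*|\ge c'n^{-3/2}\delta_0\cdots\delta_n. \tag{2.19}
$$

For $\theta\in Q_n^*$ we have $u_\theta(x,y)=\sqrt{b_\theta(y)}+\sum_{j=1}^nw_j\chi_{I_{j-1}}(x)e_{I_j}(y)$. Hence, for $1\le i\le n$,

$$
f_\theta(X_i|X_{i-1})\ge\frac{1-2^{-i-1}}{\delta_i}\Big(\frac{w_i}{V_i}\Big)^2,\qquad V_i=1+\sum_{j\ge1}w_j\chi_{I_{j-1}}(X_{i-1}).
$$

For $i<j$, the event $\chi_{I_{j-1}}(X_{i-1})>0$ has probability at most $4\delta_{j-1}$. As $\sum_jj\delta_{j-1}<\infty$, almost surely it occurs for only finitely many pairs $i<j$. Then every $V_i$ is finite, and for all large $i$,

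$$
w_i\le V_i\le1+w_1+\cdots+w_i\le w_i(1+i2^{1-2i}).
$$

The product $\zeta=\prod_{i\ge1}(1-2^{-i-1})(w_i/V_i)^2$ is therefore positive a.s., and $R_n(f_\theta)\ge\zeta/(\delta_1\cdots\delta_n)$ on $Q_n^*$. With (2.19), this gives

$$
\int_QR_n(f_\theta)\,d\theta\ge c'\zeta\delta_0\,n^{-3/2}\qquad\text{for all }n. \tag{2.20}
$$

On the other hand, $c(\theta)\ge\gamma|\theta|^2$ on $\Theta$ for some $\gamma>0$. With $T_n=\sum_{i=1}^n\tau(X_i)$, property (i) and the law of the iterated logarithm give, almost surely,

$$
\int_{\Theta\setminus Q}R_n(f_\theta)\,d\theta\le\int_{\mathbb R^k}e^{\theta^{\mathsf T}T_n-n\gamma|\theta|^2}d\theta=\Big(\frac\pi{\gamma n}\Big)^{k/2}e^{|T_n|^2/(4\gamma n)}=O\big(n^{-k/2}(\log n)^C\big).
$$

Since $k\ge4$, this is negligible compared with (2.20). □

In this example the alternatives spend their time in states that $d_p$ hardly sees. Consistency is restored, whatever the dimension, if distance is also measured at the state to which the alternative moves next. For a measurable $\Gamma\subset S$, put

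$$
\varrho_\Gamma^2(f,g)=\max\Big\{d_2^2(f,g),\ \sup_{x\in\Gamma}\int_\Gamma h_y^2(f,g)f(y|x)\,d\nu(y)\Big\}.
$$

**Theorem 2.4.** *Assume the Kullback–Leibler property. Suppose that for every $\delta>0$ there are a set $\Gamma$ with $\pi_0(\Gamma^c)<\delta$, a constant $\beta>0$, measurable sets $A_{n,j}\subset\mathcal F$ and transition densities $g_{n,j}$, $j\ge1$, such that for all large $n$,*

$$
\sup_j\sup_{f\in A_{n,j}}\varrho_\Gamma^2(f,g_{n,j})\le\delta,\qquad\sum_j\sqrt{\Pi(A_{n,j})}\le e^{\delta n},\qquad\Pi\Big(\mathcal F\setminus\bigcup_jA_{n,j}\Big)\le e^{-\beta n}.
$$

*Then the posterior is consistent.*

**Remark 2.5.** Only ergodicity is required of the true process. We have $\varrho_\Gamma\le d_\infty$, so the theorem covers $d_\infty$-compact models. For i.i.d. models it reduces to the usual sieve and summability conditions, combined as in Xing (2008). If $M\ge1$ and $f(y|x)\le M\pi_0(y)$ on $\Gamma\times\Gamma$, then

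$$
\varrho_\Gamma^2(f,g)\le Md_2^2(f,g). \tag{2.21}
$$

Thus $d_2$-balls may be used when their squared radius times the height of their members is at most $\delta$. No lower bound on the densities is needed. Example 3.1 shows that a bounded product is not enough.

*Proof of Theorem 2.4.* Let $A=\{f:d_2(f,f_0)>2\epsilon\}$, and take $\kappa,c,H_n$ and $B_n(g)$ from Lemma 2.3. Choose $\delta<\min(\epsilon^2,c/3)$ with $2\delta+\sqrt\delta<\kappa/2$.

We first pass from summability to a finite cover, a known device (see Choi and Ramamoorthi, 2008). At most $e^{3\delta n}$ indices $j$ have $\Pi(A_{n,j})\ge e^{-4\delta n}$, and the other sets have total prior mass at most $e^{-\delta n}$. Let $\mathcal J_n$ consist of the indices of the first kind for which $A_{n,j}$ meets $A$. For these, $d_2(g_{n,j},f_0)\ge\epsilon$.

Let $H_n'$ be the event that $X_i\notin\Gamma$ for at most $\delta n$ indices $0\le i<n$. By the ergodic theorem and (2.10), the events

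$$
G_n=H_n\cap H_n'\cap\bigcap_{j\in\mathcal J_n}B_n(g_{n,j})
$$

occur for all large $n$ a.s.

Let $j\in\mathcal J_n$, $f\in A_{n,j}$ and $g=g_{n,j}$. Under $P_f$, the variables $W_i=v_{X_i}(f,g)1\{X_{i-1}\in\Gamma,X_i\in\Gamma\}$ lie in $[0,1]$ and have conditional mean at most $\sqrt\delta$ given $\mathcal A_{i-1}$. On $H_n'$,

$$
\sum_{i=0}^{n-1}v_{X_i}(f,g)\le1+2\delta n+\sum_{i=1}^{n-1}W_i .
$$

For large $n$, the right side exceeds $\kappa n$ with $P_f$-probability at most $e^{-\kappa^2n/2}$, by the Azuma–Hoeffding inequality. So (2.10) gives $P_f(G_n)\le e^{-cn}+e^{-\kappa^2n/2}$. The rest of $A$ has exponentially small prior mass, and (2.2) follows. □

## 3 Applications

**Example 3.1** (Reversible processes with known stationary law). In Theorem 2.3 the stationary law varies with $\theta$, and one might blame the weight $\pi_0$ in the distance. We now give a compact model with polylogarithmic entropy in which every process is reversible and uniformly ergodic, with the uniform stationary law. Here $d_2$ is the Hellinger distance between the laws of $(X_0,X_1)$, and (1.1) uses the exact stationary likelihood. The Kullback–Leibler property holds, yet the posterior converges to a wrong point.

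Let $S=[0,1)$ with Lebesgue measure. Let $\sigma(x)=-1$ for $x<1/2$ and $\sigma(x)=1$ otherwise. Put $g_t(y|x)=1+t\sigma(x)\sigma(y)$ for $0\le t\le1/2$, and let $f_0=g_0$ and $f_*=g_{1/2}$.

For $n\ge2$, divide $S$ into $2n^4$ equal blocks, and each block into $m_n=2^{\lceil\sqrt n\rceil}$ equal pieces. A set $U$ of *level $n$* is a union of one piece from each block. For such a set define

$$
q_U(y|x)=m_n1_U(x)1_U(y)+\frac{m_n}{m_n-1}f_*(y|x)1_{U^c}(x)1_{U^c}(y),\qquad f_U=\Big(1-\frac1n\Big)q_U+\frac1nf_* .
$$

Since $f_*$ is constant on products of blocks, $f_U$ is a symmetric transition density. It satisfies

$$
\frac1{2n}\le f_U\le m_n,\qquad d_2^2(f_U,f_*)\le\iint|q_U-f_*|\le\frac4{m_n}. \tag{3.1}
$$

Let $\mathcal F$ consist of all $g_t$ and all $f_U$. It is compact for $d_2$. Level $n$ has $m_n^{2n^4}$ members, and only levels $n=O(\log^2(1/\epsilon))$ reach outside the $\epsilon$-ball around $f_*$. Hence $\log N(\epsilon,\mathcal F,d_2)=O(\log^9(1/\epsilon))$.

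Put half of the prior mass on the $g_t$, with density proportional to $\exp(-t^{-4})$. This gives the Kullback–Leibler property. Divide the other half among the levels in proportion to $n^{-3}$, uniformly within each level.

By the Borel–Cantelli lemma, for all large $n$ the points $X_0,\ldots,X_n$ lie in distinct blocks of level $n$. A fraction $m_n^{-n-1}$ of the sets $U$ of that level then contain all of them, and these sets have $R_n(f_U)\ge m_n^n/4$. So level $n$ contributes at least $e^{-\sqrt n}$ to $\int R_n\,d\Pi$ for all large $n$.

Let $T_n=\sum_{i=1}^n\sigma(X_{i-1})\sigma(X_i)$, which is a sum of independent signs. Then

$$
R_n(g_t)\le\exp(tT_n-nt^2/4)\le\exp(2T_n^2/n-nt^2/8).
$$

As $t^{-4}+nt^2/8\ge n^{2/3}/8$, the $g_t$ contribute at most $(\log n)^Ce^{-n^{2/3}/8}$ for large $n$, by the law of the iterated logarithm. For each fixed $U$, $R_n(f_U)$ decays exponentially, by the ergodic theorem. The posterior mass therefore moves to ever higher levels, and (3.1) gives

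$$
\Pi(d_2(f,f_*)<\epsilon\,|X_0,\ldots,X_n)\to1\quad\text{a.s., for every }\epsilon>0 .
$$

The square roots of the prior masses of the levels are summable, and by (3.1) each level has height times squared radius at most 4. So in Remark 2.5 it is not enough that the radii be small and these products bounded.

**Example 3.2** (Nonlinear autoregression). Suppose that

$$
\omega(M)=\sup_{f\in\mathcal F}\sup_x\int(f(y|x)-M)^+d\nu(y)\to0\qquad\text{as }M\to\infty. \tag{3.2}
$$

With $\Gamma=\{\pi_0\ge\gamma\}$ we have $\varrho_\Gamma^2\le\max(1,M/\gamma)\,d_2^2+2\omega(M)$. Choosing $\gamma$ small and then $M$ large, we see that under (3.2) Theorem 2.4 holds with $d_2$ in place of $\varrho_\Gamma$. The sieve and summability conditions of the i.i.d. theory then suffice for every ergodic true process.

Condition (3.2) holds on $S=\mathbb R$ for $f(y|x)=g(y-\psi(x))$ when $g$ ranges over a Hellinger compact set $\mathcal G$ of densities, whatever the measurable functions $\psi$ may be. Consider, for instance, threshold autoregression with an unknown number $\mathcal N$ of regimes. The function $\psi$ is affine on each of $\mathcal N$ intervals, with coefficients in a fixed bounded set and arbitrary thresholds. Assume that, for some $c>0$, $\Pi(\mathcal N>m)\le e^{-cm\log m}$ for large $m$, as for a Poisson prior. When the thresholds vary continuously, this model is not separable for $d_\infty$.

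Translation is Hellinger continuous uniformly over $\mathcal G$. To cover the model for $d_2$, it therefore suffices to take a finite net in $\mathcal G$ and to approximate $\psi$ uniformly outside a set of small $\pi_0$-measure. For $\mathcal N\le m$, restrict $x$ to a large bounded interval, round the coefficients to a fixed grid, and round the thresholds to $\pi_0$-quantiles with spacing of order $\delta/m$. This gives

$$
\log N(\sqrt\delta,\{f:\mathcal N\le m\},d_2)\le C_\delta\,m\log m\qquad(m\ge2).
$$

Take $m=\lfloor bn/\log n\rfloor$ with $b>0$ small. The cover then has at most $e^{\delta n}$ members, and its complement has exponentially small prior mass. By Theorem 2.4, the posterior is consistent at every ergodic $f_0$ at which the Kullback–Leibler property holds.
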